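\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\omega}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Convergence of Gibbs samplers from the form of the invariant measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much of the convergence behavior of a Gibbs sampler can be inferred from a formula for its target. If the target is proportional to $e^{-U}$, where $U$ is a polynomial of degree $d$ growing at least like $\norm{x}^{d/2}$, then the Gibbs sampler is geometrically ergodic for every choice of blocks. No convexity is required, and the factor $1/2$ is optimal. For conjugate samplers with Gaussian and inverse-Wishart updates, we prove a zero--one law: the sampler is uniformly ergodic exactly when some power of its kernel satisfies the uniform drift condition of Brown and Khare, and for each power this is a decidable polynomial inequality. The power that is needed, however, has no computable bound. For two-variable samplers in bilinear Gaussian models, these results show that geometric ergodicity always holds, that uniform and hyper-$V$ uniform ergodicity coincide, and that no algorithm decides when they hold.
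\end{abstract}

\section{Introduction}

Geometric and uniform ergodicity are the two standard guarantees for a Gibbs sampler. The first underlies central limit theorems and Monte Carlo standard errors, and the second gives a burn-in period that works from every initial state. Both are usually established one model at a time, by constructing a drift function or a minorization suited to the conditional distributions at hand \cite{ChoiHobert, EkvallJones, Brown, PapRob}. Yet a Gibbs sampler is determined by its target and its blocks, so one may hope to read these properties from the formula for the target.

Brown and Khare \cite{BK} recently took a step in this direction. They showed that a \emph{uniform drift condition} $\sup_x PV(x)<\infty$, together with a local minorization, gives a weighted strengthening of uniform ergodicity, which they call hyper-$V$ uniform ergodicity. They applied this to targets of the form
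\begin{equation}\label{eq:BK}
\Pi(d\beta,d\w)\propto\exp\Big(\beta^T\kappa(\w)-\tfrac12\beta^T[F(\w)+\Sigma_0^{-1}]\beta\Big)\,\mu(d\w)\,d\beta
\end{equation}
under the assumption that the conditional mean of $\beta$ given $\w$ is bounded \cite[Theorem 5.1]{BK}. Their concluding section raises the question of whether a global minorization can be obtained from the invariant measure alone, and proposes using its structure for broader classes of samplers. The bounded mean assumption fails in models as simple as a two-way layout, and without it their theorem gives no conclusion.

In this work we prove three results on this question. The first is that \emph{geometric ergodicity follows from degree and growth alone}. If $U$ is a polynomial of degree at most $d$ and $U(x)\ge c\norm{x}^{d/2}-C$, then every deterministic-scan Gibbs sampler for $e^{-U}$ is geometrically ergodic (Theorem~\ref{thm:geo}). The target may be multimodal and may have arbitrarily narrow curved ridges running to infinity. The case $d=4$ covers every posterior with a Gaussian prior and Gaussian observations of a quadratic function of the parameters.

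The second is that \emph{the uniform drift condition is necessary} for conjugate samplers, provided several steps are allowed. After $m$ steps, either the chain is tight uniformly over initial states, or there are initial states from which all of its mass escapes to infinity (Theorem~\ref{thm:01}). A polynomial inequality computed from the target distinguishes the two cases. Thus the method of \cite{BK} can establish uniform ergodicity for every conjugate sampler that has it.

The third is that \emph{uniform ergodicity cannot be decided from the target}, even within \eqref{eq:BK} and with both conditionals Gaussian (Theorem~\ref{thm:undec}). All three results apply to the bilinear Gaussian model
\begin{equation}\label{eq:bilinear}
\pi(\beta,\w)\propto\exp\Big(-\tfrac12\norm{\beta}^2-\tfrac12\norm{\w}^2-\tfrac12\norm{r(\beta,\w)}^2\Big),
\end{equation}
where the residual vector $r$ is affine in $\beta$ for fixed $\w$ and affine in $\w$ for fixed $\beta$. Its two-variable Gibbs sampler is always geometrically ergodic. When it is uniformly ergodic, it is hyper-$V$ uniformly ergodic with $V$ the squared norm, and this has a finite algebraic certificate. No algorithm determines whether a certificate exists.

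The remainder of the paper has five parts. Section~\ref{sec:geo} treats geometric ergodicity and the optimality of the growth condition. Section~\ref{sec:01} proves the zero--one law, and Section~\ref{sec:ex} gives examples. Section~\ref{sec:undec} proves undecidability, and Section~\ref{sec:end} lists open problems.

\section{General result on geometric ergodicity}\label{sec:geo}

Throughout, $c$ and $C$ denote positive constants that may change between occurrences. We use the following facts from real algebraic geometry \cite{BCR}. A set defined by polynomial inequalities and quantifiers is semialgebraic, and sentences of this kind with real algebraic coefficients are decidable (Tarski--Seidenberg). A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of one variable has a convergent Puiseux expansion at infinity, and in particular grows at most polynomially.

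Let $U$ be a polynomial on $\R^n$ of degree at most $d$, with $U(x)\to\infty$ as $\norm{x}\to\infty$. The function $u\mapsto\max\{\norm{x}:U(x)\le u\}$ grows at most polynomially. Hence $\pi\propto e^{-U}$ is the density of a probability measure $\Pi$ with all moments finite. Partition the coordinates into $k$ blocks, and let $P_if=\E_\Pi[f\mid x_{-i}]$ be the Gibbs update of block $i$. The deterministic-scan kernel is $P=P_1\cdots P_k$. Define
\[
\mathcal E(f)=\sum_{i=1}^k\int(f-P_if)^2\,d\Pi .
\]
Let $Q(x,s)$ be the closed cube with center $x$ and half-side $s$. The local length scale of the target is
\[
h(x)=\sup\{s>0:\osc_{Q(x,s)}U\le1\},
\]
where $\osc$ denotes the maximum minus the minimum.

\begin{theorem}[Geometric ergodicity]\label{thm:geo}
Assume one of the following.
\begin{enumerate}
\item There are $c,C>0$ such that
\begin{equation}\label{eq:growth}
U(x)\ge c\norm{x}^{d/2}-C,\qquad\forall x\in\R^n.
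\end{equation}
\item There are $\delta>0$, $N\ge1$ and $u_0\in\R$ such that
\begin{equation}\label{eq:descent}
\min_{Q(x,Nh(x))}U\le U(x)-\delta\qquad\text{whenever }U(x)\ge u_0 .
\end{equation}
\end{enumerate}
Then for every partition into blocks there are $C<\infty$ and $\rho<1$ such that, for all $f\in L^2(\Pi)$, $x\in\R^n$ and $t\ge0$,
\begin{align}
\Var_\Pi(f)&\le C\,\mathcal E(f),\label{eq:gap}\\
\norm{P^{t+1}(x,\cdot)-\Pi}_{\TV}&\le C(1+\norm{x})^{nd}e^{U(x)}\rho^t .\label{eq:tv}
\end{align}
\end{theorem}

\begin{proof}
\emph{Step 1: \eqref{eq:growth} implies \eqref{eq:descent}.} We first recall why the \L ojasiewicz-type inequality $\norm{x}\norm{\nabla U(x)}\ge cU(x)$ holds for large $\norm{x}$. If it failed, there would be a semialgebraic curve $x(s)$ with $\norm{x(s)}\ge s$ and $\norm{x(s)}\norm{\nabla U(x(s))}\le U(x(s))/s$. Its Puiseux expansion gives $\norm{x'(s)}\le C\norm{x(s)}/s$ for large $s$. Then $|\frac{d}{ds}\log U(x(s))|\le C/s^2$, so $U$ is bounded along the curve, a contradiction.

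With \eqref{eq:growth}, this gives $\norm{\nabla U(x)}\ge c\norm{x}^{d/2-1}\ge c$ for large $\norm{x}$. On $Q(x,1)$, the Hessian of $U$ therefore has norm at most $C\norm{x}^{d-2}\le C\norm{\nabla U(x)}^2$. Let $s=\eta/\norm{\nabla U(x)}$ for a small constant $\eta$. For $y\in Q(x,s)$,
\[
|U(y)-U(x)-\nabla U(x)^T(y-x)|\le C\eta^2 .
\]
For small $\eta$, it follows that $h(x)\ge s$, and that moving a distance $s$ against the gradient lowers $U$ by at least $\eta/2$. So \eqref{eq:descent} holds with $N=1$.

\emph{Step 2: properties of the length scale.} The function $h$ is positive, finite, semialgebraic, and $1$-Lipschitz for $\norm{\cdot}_\infty$. On polynomials of degree at most $d$, the oscillation over $Q(0,1)$ is equivalent to the sum of the absolute values of the nonconstant coefficients. Rescaling gives
\begin{equation}\label{eq:scaling}
\osc_{Q(x,\lambda s)}U\le C\max(\lambda,\lambda^d)\,\osc_{Q(x,s)}U,\qquad\lambda,s>0 .
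\end{equation}
Write $Q_x(\lambda)=Q(x,\lambda h(x))$ and $Q_x=Q_x(1)$. For $\lambda\ge1$ and $y\in Q_x(\lambda)$,
\begin{equation}\label{eq:slow}
c\lambda^{-d}h(x)\le h(y)\le2\lambda h(x).
\end{equation}
The upper bound is the Lipschitz property. For the lower bound, $Q(y,h(x))\subseteq Q_x(2\lambda)$, so $U$ oscillates by at most $C\lambda^d$ on $Q(y,h(x))$. Now shrink this cube by the factor $c\lambda^{-d}$ and use \eqref{eq:scaling}.

By \eqref{eq:slow}, if $y\in Q_x(\lambda)$ then $\norm{x-y}_\infty\le C\lambda^{d+1}h(y)$, and the volume $|Q_x|$ is at least $(h(y)/\lambda)^n$. Hence, for every $y$,
\begin{equation}\label{eq:count}
\int\mathbf 1\{y\in Q_x(\lambda)\}\,\frac{dx}{|Q_x|}\le C\lambda^{n(d+2)} .
\end{equation}

\emph{Step 3: a descent of depth $L$ within a distance polynomial in $L$.} For $L\ge1$, let $\Lambda(L)$ be the infimum of those $\lambda\ge1$ for which
\begin{equation}\label{eq:deep}
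\min_{Q_x(\lambda)}U\le U(x)-L\qquad\text{whenever }U(x)\ge u_0+L .
\end{equation}
Applying \eqref{eq:descent} at most $\lceil L/\delta\rceil$ times lowers $U$ by $L$, and each application multiplies $h$ by at most $1+N$. So $\Lambda(L)\le(1+N)^{\lceil L/\delta\rceil}$. This exponential bound is too weak for what follows, but it shows that $\Lambda$ is finite. Since $\Lambda$ is also semialgebraic, it grows at most polynomially. Thus there is $a\ge1$ such that \eqref{eq:deep} holds with $\lambda=L^a$ for all large $L$.

\emph{Step 4: proof of \eqref{eq:gap}.} Let $D=\sum_i(f-P_if)^2$, so that $\mathcal E(f)=\int D\,d\Pi$. The uniform measure on a cube $Q$ is a product measure, and $P_if$ does not depend on block $i$. The Efron--Stein inequality therefore gives
\begin{equation}\label{eq:ES}
\int_Q(f-f_Q)^2\,dy\le\int_QD\,dy,
\end{equation}
where $f_Q$ is the Lebesgue average of $f$ over $Q$.

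Let $L$ be large and $\lambda=L^a$. For $x$ with $U(x)\ge u_0+L$, put
\[
G_x=\{y\in Q_x(3\lambda):U(y)\le U(x)-L+1\}.
\]
If $z$ attains the minimum in \eqref{eq:deep}, then $Q_z\subseteq G_x$ and $|G_x|\ge c\lambda^{-nd}|Q_x|$, both by \eqref{eq:slow}. With $\bar f=f_{Q_x(3\lambda)}$, we have
\[
\int_{Q_x}f^2\le2|Q_x|\bar f^2+2\int_{Q_x}(f-\bar f)^2,\qquad
|G_x|\bar f^2\le2\int_{G_x}f^2+2\int_{G_x}(f-\bar f)^2 .
\]
Combining these with \eqref{eq:ES},
\begin{equation}\label{eq:local}
\int_{Q_x}f^2\,dy\le C\lambda^{nd}\Big(\int_{G_x}f^2\,dy+\int_{Q_x(3\lambda)}D\,dy\Big).
\end{equation}
Multiply \eqref{eq:local} by $\pi(x)/|Q_x|$ and integrate over $\{x:U(x)\ge u_0+L\}$.

For the left side, suppose $U(y)\ge u_0+L+1$. Every $x\in Q(y,h(y)/2)$ lies in the domain of integration and satisfies $y\in Q_x$, $\pi(x)\ge\pi(y)/e$ and $|Q_x|\le(3h(y))^n$. So $f(y)^2$ receives weight at least $3^{-n}\pi(y)/e$. For the right side, $\pi(x)\le e^{1-L}\pi(y)$ when $y\in G_x$, and $\pi(x)\le e^{C\lambda^d}\pi(y)$ when $y\in Q_x(3\lambda)$. By \eqref{eq:count},
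\[
\int_{\{U\ge u_0+L+1\}}f^2\,d\Pi\le CL^{an(2d+2)}e^{-L}\int f^2\,d\Pi+C_L\,\mathcal E(f),
\]
where $C$ does not depend on $L$. Fix $L$ so that the first coefficient is at most $1/2$. Let $Q$ be a cube containing $\{U\le u_0+L+1\}$, and subtract a constant from $f$ so that $f_Q=0$. Since $\pi$ is bounded above and below on $Q$, \eqref{eq:ES} gives $\int_Qf^2\,d\Pi\le C\mathcal E(f)$. Adding the two bounds proves \eqref{eq:gap}.

\emph{Step 5: proof of \eqref{eq:tv}.} The passage to a deterministic scan is the solidarity principle of \cite{CLM}, and we include the short argument. Norms of functions are in $L^2(\Pi)$. Let $f_0=f$ have mean zero and let $f_i=P_if_{i-1}$. Since the $P_i$ are orthogonal projections,
\[
\norm{f-P_if}^2\le\norm{f-f_i}^2\le k\sum_{j=1}^k\norm{f_{j-1}-f_j}^2=k\big(\norm{f}^2-\norm{f_k}^2\big).
\]
Summing over $i$ and using \eqref{eq:gap} gives $\norm{f_k}\le\rho\norm{f}$ for some $\rho<1$. The map $f\mapsto f_k$ is the adjoint of $P$, which evolves densities relative to $\Pi$.

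An update of a block of dimension $n_i$ moves $z$ to $z'$ with density at most $e^{1+U(z)-U(z')}(2h(z))^{-n_i}$. Also $h(z)\ge c(1+\norm{z})^{-d}$. Multiplying over one sweep,
\[
\frac{dP(x,\cdot)}{d\Pi}(y)\le Ce^{U(x)}(1+\norm{x})^{nd}(1+\norm{y})^{nd}.
\]
This density lies in $L^2(\Pi)$, and \eqref{eq:tv} follows from the Cauchy--Schwarz inequality.
\end{proof}

Inequality \eqref{eq:gap} also says that the random-scan sampler has a spectral gap. Earlier general criteria for Gibbs samplers on $\R^n$ concern bounded perturbations of Gaussian or log-concave targets \cite{Amit, HwangSheu}, or strongly log-concave targets \cite{ALZ}. The last of these gives explicit rates, which Theorem~\ref{thm:geo} does not. For random-walk Metropolis, polynomial potentials with a positive definite leading form are treated in \cite{RT}. That assumption means $U\ge c\norm{x}^d-C$, which fails for \eqref{eq:bilinear} whenever $r$ has a bilinear term. Condition \eqref{eq:descent} is in the spirit of the condition of Helffer and Nier \cite{HN} for Witten Laplacians, that no limiting polynomial at infinity have a local minimum.

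We show next that $d/2$ in \eqref{eq:growth} cannot be replaced by $\alpha d$ for any $\alpha<1/2$. The case $a=1$ below also shows that, under a Gaussian prior, degree four cannot be replaced by degree six.

\begin{proposition}\label{prop:sharp}
For an integer $a\ge1$, let $U(x,y)=x^{2a}+y^{2a}+(x^2+y^2)^{2a}(x-y)^2$. This polynomial has degree $d=4a+2$ and satisfies $U\ge c\norm{(x,y)}^{d/2-1}$. Its two-variable Gibbs sampler is not geometrically ergodic.
\end{proposition}

\begin{proof}
Let $s$ be large. On the region $s<x<s+s^{1-2a}$, $|x-y|\le s^{-2a}$, we have $U\le2s^{2a}+C$. Hence $\Pi(x>s)\ge cs^{1-4a}e^{-2s^{2a}}$. If $y\le s<x$ and $t=x-y$, then convexity gives $U\ge2s^{2a}-2as^{2a-1}t+s^{4a}t^2$. By symmetry,
\[
\E_\Pi\big(\mathbf 1_{\{x>s\}}-\mathbf 1_{\{y>s\}}\big)^2
\le Ce^{-2s^{2a}}\int_0^\infty t\,e^{2as^{2a-1}t-s^{4a}t^2}dt
\le Cs^{-4a}e^{-2s^{2a}} .
\]
The left side bounds $\E_\Pi\Var(\mathbf 1_{\{x>s\}}\mid y)$, which is the Dirichlet form of the marginal $x$-chain at $\mathbf 1_{\{x>s\}}$. Its ratio to $\Pi(x>s)$ is $O(1/s)$, so this chain has no spectral gap. It is reversible, and therefore it is not geometrically ergodic \cite{RR}.
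\end{proof}

\section{Necessity of the uniform drift condition}\label{sec:01}

A kernel $P$ is uniformly ergodic if $\sup_x\norm{P^t(x,\cdot)-\Pi}_{\TV}\to0$. Following \cite{BK}, let $\norm{\cdot}_{1+V}$ be the total variation norm weighted by $1+V$. We call $P$ hyper-$V$ uniformly ergodic if, for some $\rho<1$, $\sup_x\norm{P^t(x,\cdot)-\Pi}_{1+V}\le C\rho^t$ for all large $t$. In general this is stronger than uniform ergodicity. For example, $\frac12\delta_x+\frac12\Pi$ is uniformly ergodic, but none of its powers satisfies a uniform drift condition with unbounded $V$. We show that this cannot happen for conjugate samplers.

Let $\theta=(\theta_1,\dots,\theta_k)\in\R^p$, and let $\Sigma_l$ range over the positive definite $n_l\times n_l$ matrices, for $l$ in a finite and possibly empty set. Consider a probability density
\begin{equation}\label{eq:conj}
\pi(\theta,\Sigma)\propto e^{-\norm{r(\theta)}^2/2}\prod_l\det(\Sigma_l)^{-(\nu_l+n_l+1)/2}
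\exp\Big(-\tfrac12\tr\big[\Sigma_l^{-1}L_l(\theta)L_l(\theta)^T\big]\Big).
\end{equation}
The vector $r$ and the $n_l\times q_l$ matrices $L_l$ are affine in each block $\theta_j$ separately, and $\nu_l\ge n_l$. We assume that all full conditionals are proper at every state, so each $L_l(\theta)$ has full row rank. The \emph{conjugate sampler} draws each $\Sigma_l$ from its inverse-Wishart conditional, and then draws $\theta_1,\dots,\theta_k$ in order from their Gaussian conditionals. Inverse-gamma variances are the case $n_l=1$. Let $P$ be the kernel of the marginal chain $(\theta^{(t)})_{t\ge0}$, and let $\Pi$ be its invariant measure.

\begin{theorem}[Zero--one law]\label{thm:01}
For each $m\ge1$ there are positive polynomials $a_m,b_m$ on $\R^p$, not depending on the $\nu_l$, with the following properties.
\begin{enumerate}
\item If $a_m/b_m$ is bounded, then $\sup_\theta P^mV(\theta)<\infty$ for $V(\theta)=\norm{\theta}^\delta$ and some $\delta>0$.
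\item If $a_m/b_m$ is unbounded, then there is a sequence of initial states $\theta$ along which $P^m(\theta,K)\to0$ for every compact $K$.
\end{enumerate}
If $r$ and the $L_l$ have real algebraic coefficients, then $a_m$ and $b_m$ are computable, and it is decidable which case holds.
\end{theorem}

\begin{proof}
We first write one sweep as a rational function of the current state and of noise with a fixed law. Matrix square roots must be avoided for this.

Let $G_l$ be the lower triangular Bartlett factor of a $q_l\times q_l$ Wishart matrix with identity scale and $\nu_l+q_l-n_l$ degrees of freedom. Its entries are independent. Those below the diagonal are standard normal, and those on the diagonal are chi variables with at least $\nu_l-n_l+1\ge1$ degrees of freedom. Their joint density is therefore log-concave. Put
\[
H_l=L_l(\theta)G_l^{-T},\qquad\Sigma_l=H_lH_l^T .
\]
By \cite[Theorem 3.2.11]{Muirhead}, $\Sigma_l$ is inverse-Wishart with $\nu_l$ degrees of freedom and scale $L_l(\theta)L_l(\theta)^T$. This is its full conditional.

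To update $\theta_j$, stack $r$ and the columns of the $L_l$ into one vector $J\theta_j-b$, where $J$ and $b$ are polynomial in the other blocks. The conditional density is proportional to $\exp(-\frac12(J\theta_j-b)^TS^{-1}(J\theta_j-b))$. Here $S=HH^T$, and $H$ is block diagonal, consisting of an identity matrix and copies of the $H_l$ already drawn. With $\zeta$ standard normal,
\[
\theta_j=(J^TS^{-1}J)^{-1}J^TS^{-1}(b+H\zeta)
\]
has the required law. This is the perturbed least squares representation of \cite{PY}.

Let $Z$ collect all the noise used in $m$ sweeps. Every matrix inverted above is invertible as long as the diagonals of the Bartlett factors are positive. Clearing determinants, we obtain polynomials $A,B$ with
\[
\norm{\theta^{(m)}}^2=\frac{A(\theta,Z)}{B(\theta,Z)},
\]
where $\theta=\theta^{(0)}$ and $B(\theta,\cdot)$ is a nonzero polynomial for every $\theta$. The same is true of $A(\theta,\cdot)$, because $\theta^{(m)}$ has a density. Neither polynomial involves the $\nu_l$. Let $a_m(\theta)$ and $b_m(\theta)$ be the sums of the squared coefficients of $A(\theta,\cdot)$ and $B(\theta,\cdot)$, and let $D\ge1$ bound their degrees.

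The Carbery--Wright inequality \cite[Theorem 8]{CW} states that
\[
\Pr\big(|f(Z)|\le\epsilon\,\E|f(Z)|\big)\le CD\epsilon^{1/D}
\]
for log-concave $Z$ and every nonzero polynomial $f$ of degree at most $D$. On this finite-dimensional space, $\E|f(Z)|$ is equivalent to the Euclidean norm of the coefficients. Apply this inequality and Markov's inequality to both $A(\theta,\cdot)$ and $B(\theta,\cdot)$. With $g=(a_m/b_m)^{1/2}$, we get
\begin{equation}\label{eq:twosided}
\Pr\nolimits_\theta\Big(s^{-2}g(\theta)\le\norm{\theta^{(m)}}^2\le s^2g(\theta)\Big)\ge1-Cs^{-1/D},\qquad s\ge1,
\end{equation}
where $C$ does not depend on $\theta$. If $g$ is bounded, the first conclusion holds for every $\delta<1/D$. If $g\to\infty$ along a sequence, the second holds along that sequence. Finally, the sentence $\exists C\,\forall\theta:\ a_m(\theta)\le Cb_m(\theta)$ is decidable.
\end{proof}

\begin{corollary}[Converse to the uniform drift theorem]\label{cor:equiv}
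For a conjugate sampler, the following are equivalent.
\begin{enumerate}
\item $P$ is uniformly ergodic.
\item $\inf_\theta P^m(\theta,K)>0$ for some $m$ and some compact $K$.
\item $a_m/b_m$ is bounded for some $m$.
\item $\sup_\theta P^mV(\theta)<\infty$ for some $m$, with $V=\norm{\theta}^\delta$ for some $\delta>0$.
\item $P$ is hyper-$V$ uniformly ergodic, with $V=\norm{\theta}^\delta$ for some $\delta>0$.
\end{enumerate}
In particular, uniform ergodicity does not depend on the degrees of freedom $\nu_l$. If there are no covariance blocks and $\norm{r(\theta)}^2\ge c\norm{\theta}^2-C$, then ``some $\delta$'' may be replaced by ``every $\delta$'' in 4 and 5, with $m$ depending on $\delta$.
\end{corollary}

\begin{proof}
Statement 1 implies 2, and Theorem~\ref{thm:01} gives $2\Rightarrow3\Rightarrow4$. Assume 4, say $P^mV\le K_0$. The transition density of $P$ is positive, and it is jointly lower semicontinuous by Fatou's lemma. So it is bounded below on products of compact sets. Hence $P^m(\theta,\cdot)\ge\alpha\nu(\cdot)$ on $\{V\le2K_0\}$, for some $\alpha>0$ and some probability measure $\nu$. Under these two conditions, \cite[Theorem 2.1]{BK} applied to $P^m$ gives
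\[
\sup_\theta\norm{P^{m(2t+1)}(\theta,\cdot)-\Pi}_{1+V}\le2(1+K_0)(1-\alpha/2)^t .
\]
The supremum is nonincreasing in the power of $P$, so 5 holds with the same $V$. Statement 5 implies 1.

For the last claim, let $U=\norm{r}^2/2$ and let $m$ be as in 4. The variable $1+U(\theta^{(m)})$ is also a ratio of polynomials in $(\theta,Z)$, so it satisfies a bound of the form \eqref{eq:twosided}. It is tight uniformly in $\theta$. Therefore $\sup_\theta\Pr_\theta(U(\theta^{(m)})>s)\le Cs^{-\epsilon}$ for some $\epsilon>0$.

After a Gaussian update, $U$ equals its minimum over the updated block plus half a chi-squared variable. So the total increase of $U$ during $jm$ sweeps is at most $\chi^2_{jmp}/2$. If $U(\theta^{(jm)})>2s$ and $\chi^2_{jmp}\le2s$, then $U(\theta^{(im)})>s$ for $i=1,\dots,j$. By the Markov property,
\[
\sup_\theta\Pr\nolimits_\theta\big(U(\theta^{(jm)})>2s\big)\le\Pr(\chi^2_{jmp}>2s)+(Cs^{-\epsilon})^j .
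\]
Taking $j$ large bounds any prescribed moment of $\norm{\theta^{(jm)}}$ uniformly in $\theta$.
\end{proof}

Papaspiliopoulos and Roberts \cite{PapRob} classified uniform and geometric ergodicity for two-level linear hierarchical models according to the tails of the errors. The results of \cite{ChoiHobert, BK} are sufficient conditions. We are not aware of an earlier converse of the kind in Corollary~\ref{cor:equiv}.

\section{Examples}\label{sec:ex}

\subsection{Quadratic observations and matrix factorization}

Suppose $x$ has a nondegenerate Gaussian prior and $y\mid x\sim N(g(x),S)$, where $S$ is known and each coordinate of $g$ is a polynomial of degree at most two. Then \eqref{eq:growth} holds with $d=4$. So the Gibbs sampler is geometrically ergodic for all data and all choices of blocks. This includes phase retrieval from squared measurements, model \eqref{eq:bilinear}, and matrix factorization of any rank with row and column effects and any pattern of missing entries.

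\subsection{A two-way layout with a multiplicative interaction}

Let $y_{ij}=a_i+b_j+u_iv_j+\epsilon_{ij}$ be fully observed, with all parameters and errors independent standard normal. The blocks are $(a,u)$ and $(b,v)$. Both conditional means are unbounded, so \cite[Theorem 5.1]{BK} does not apply. We verify statement 2 of Corollary~\ref{cor:equiv}.

Restrict the standardized noise of each update to a large ball. Given $(b,v)$, each $(a_i,u_i)$ is then within a bounded distance of the minimizer $(s,t)$ of $\norm{b+s\mathbf 1+tv}^2+s^2+t^2$. By symmetry, after one update we may write $b=\bar b\mathbf 1+e'$ and $v=\bar v\mathbf 1+e$, with $e,e'$ bounded and orthogonal to $\mathbf 1$. There are three cases.
\begin{enumerate}
\item If $|\bar b|\le C(1+|\bar v|)$, the minimum is bounded. To see this, try $(0,0)$ when $|\bar v|\le1$ and $(0,-\bar b/\bar v)$ otherwise. So $(a,u)$ is bounded.
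\item If $|\bar v|\ge1$, the normal equations give $(1+\norm{e}^2)t=\bar vs-e^Te'$. So $|\bar a|\le C(1+|\bar u|)$, and the next update is in case 1.
\item If $|\bar v|<1$, the conditional variance of $\bar u$ is bounded below. So $|\bar u|\ge1$ with probability bounded below, and then the next update is in case 2.
\end{enumerate}
Thus statement 2 holds with $m=3$, and the sampler is hyper-$V$ uniformly ergodic for $V=\norm{\theta}^2$.

\subsection{Models with unknown variances}

Multivariate regression with independent normal and inverse-Wishart priors has the form \eqref{eq:conj}, with $L(\theta)=[S^{1/2},(Y-X\mathcal B)^T]$ for prior scale $S$ and coefficient matrix $\mathcal B$. So do the error-in-variable models of \cite{Brown} and linear mixed models with proper conjugate priors. Uniform drift conditions were found by direct calculation in \cite{EkvallJones, Brown}. By Corollary~\ref{cor:equiv}, every uniformly ergodic sampler in this class has one after finitely many sweeps.

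\section{Undecidability for two-variable Gibbs samplers}\label{sec:undec}

Model \eqref{eq:bilinear} has the form \eqref{eq:BK}: writing $r=A(\w)\beta-b(\w)$, take $F=A^TA$, $\kappa=A^Tb$ and $\Sigma_0=I$. It is also of the form \eqref{eq:conj}, with $\theta=(\w,\beta)$. By Corollary~\ref{cor:equiv}, testing $m=1,2,\dots$ in turn confirms uniform ergodicity whenever it holds. We now show that there is no way to know when to stop.

A Turing machine is \emph{mortal} if it halts from every configuration, meaning every state and every infinite tape. Hooper \cite{Hooper} proved that no algorithm decides mortality. We will build a target whose sampler, when far from the origin, runs a given machine on the logarithms of its coordinates.

\subsection{From machines to polynomials}

Let $\Psi_0,\dots,\Psi_9$ be homogeneous polynomials in $x_0,\dots,x_9$ of a common degree $d$, each a nonempty sum of distinct squared monomials. For $v\in\R^9$, set $v_0=0$ and define
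\[
\psi_i(v)=\max\Big\{\sum_{j}\alpha_jv_j:\ x^\alpha\text{ occurs in }\Psi_i\Big\},\qquad
T(v)=\big(\psi_i(v)-\psi_0(v)\big)_{i=1}^9 .
\]
The map $T$ is Lipschitz. If all $x_i\ne0$ and $v(x)=(\log|x_i/x_0|)_{i=1}^9$, then, uniformly in $x$,
\begin{equation}\label{eq:trop}
\log\big(\Psi_i(x)/x_0^d\big)=\psi_i(v(x))+O(1).
\end{equation}

\begin{lemma}\label{lem:machine}
From a Turing machine one can compute such polynomials with the following properties.
\begin{enumerate}
\item If the machine is mortal, there is $N$ such that every $v\in\R^9$ satisfies $(T^tv)_9\le0$ for some $t\in\{1,\dots,N\}$.
\item Otherwise, there is an orbit $v^{t+1}=T(v^t)$ with $0\le v_i^t\le v_9^t$ and $0<v_9^{t+1}\le v_9^t/4$ for all $i$ and all $t\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Encoding.} This part is the usual stack encoding, as in \cite{BBKPT, BBKT}. We may assume the machine has at least one transition. Let the states be positive integers and the symbols be $0,\dots,s-1$, and put $b=2s+1$. The intervals $I_j=[(2j+1)/b,(2j+2)/b]$ are disjoint, and $\mathrm{pop}_j(z)=bz-2j-1$ maps $I_j$ onto $[0,1]$. Its inverse is $\mathrm{push}_j$. Store the tape as two stacks, and code a stack $j_1j_2\cdots$ by $\sum_t(2j_t+1)b^{-t}$. This code lies in $I_{j_1}$, at distance at least $b^{-2}$ from its endpoints.

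For each nonhalting triple $i=(q,j,j')$ of a state and two top symbols, define the cone
\[
K_i=\{\tau(1,\tilde q,z,z'):\ \tau\ge0,\ |\tilde q-q|\le1/3,\ z\in I_j,\ z'\in I_{j'}\}\subset\R^4 .
\]
A step of the machine translates $\tilde q$, pops both stacks, and pushes prescribed symbols. This is an invertible rational affine map. Let $A_i$ be a positive multiple of its homogenization that has even integer entries.

An infinite run gives a nonzero infinite orbit $\xi_{t+1}=A_{i_t}\xi_t$ with $\xi_t\in K_{i_t}$. The converse also holds. Associate a finite or infinite word with a real number by popping for as long as it lies in some $I_j$. Along an infinite orbit, the two words are never empty and evolve as the two stacks. Padding the initial words arbitrarily gives a configuration that never halts.

\emph{Contraction with integer coefficients.} Let $D\ge2$ be an integer. The roots of $z^2+Dz-1$ are $\gamma\in(0,1/D)$ and $-1/\gamma$. On $\R^8$, define
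\[
B_i(\xi,\eta)=\big(A_i\eta,\ A_i(\xi-D\eta)\big),\qquad
\Gamma_i=\{(\xi,\eta):\ \xi\in K_i,\ |\eta_j|\le\xi_j\text{ for all }j\}.
\]
The $B_i$ are invertible, and the closed cones $\Gamma_i$ meet only at $0$. Decompose $(\xi,\eta)=(\xi^+,\gamma\xi^+)+(\xi^-,-\xi^-/\gamma)$. Then $B_i$ sends $\xi^+$ to $\gamma A_i\xi^+$ and $\xi^-$ to $-A_i\xi^-/\gamma$.

On $\Gamma_i\setminus\{0\}$ we have $\xi^+\ne0$, since $1/\gamma>1$. By compactness, $\norm{\xi^-}/\norm{\xi^+}$ is bounded there. For large $D$, each $B_i$ at least doubles this ratio. A nonzero orbit that stays in the cones forever must therefore have $\xi^-=0$, and so yields an infinite run of the machine.

\emph{Extension to a global map.} Call a function \emph{admissible} if it is a difference of two maxima of finitely many linear forms with even integer coefficients. This class is closed under sums, differences, maxima and minima. Write the inequalities defining $\Gamma_i$ as $\ell_{ij}\ge0$, with even integer coefficients. For $p\in\R^8$, put
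\[
\chi_i(p)=\min_j\ell_{ij}(p),\qquad\chi(p)=\max_i\chi_i(p),\qquad
G(p)=\min_i\big\{B_ip+D'\max(0,-\chi_i(p))\mathbf 1\big\},
\]
where the last minimum is coordinatewise. Then $\{\chi\ge0\}=\bigcup_i\Gamma_i$. For $i\ne i'$ we have $-\chi_i(p)\ge c\norm{p}$ on $\Gamma_{i'}$. So for a large integer $D'$, $G=B_i$ on each $\Gamma_i$. Such a $D'$ can be found by trial, since each candidate can be tested by Tarski's procedure.

Define $T(p,\varphi)=(G(p),\chi(p))$ on $\R^9$. Its coordinates are admissible, say $T_i=f_i-g_i$. Set $\psi_0=\sum_jg_j$ and $\psi_i=f_i+\sum_{j\ne i}g_j$. These are maxima of forms with even coefficients. Add a common form with even coefficients to make all coefficients nonnegative, and homogenize with $x_0$ to a common even degree $d\ge2$. This defines the $\Psi_i$.

\emph{The two properties.} If property 1 fails, then the decreasing compact sets
\[
\{p:\ \norm{p}=1,\ \chi(G^tp)\ge0\text{ for }0\le t<N\}
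\]
are all nonempty. A common point has an infinite orbit in the cones, so the machine is not mortal.

If the machine is not mortal, an infinite run gives an orbit $p_t=(\xi_t,\gamma\xi_t)$ of $G$ with positive coordinates. The codes stay away from the endpoints of the intervals, so
\[
c\norm{p_t}_\infty\le\chi(p_t)\le C\norm{p_t}_\infty,\qquad\norm{p_{t+1}}_\infty\le C\gamma\norm{p_t}_\infty .
\]
The constants are computable from the machine, and depend neither on the run nor on $D$. For a computably large $D$, the points $v^t=(p_{t+1},\chi(p_t))$ satisfy property 2.
\end{proof}

\subsection{The target and its conditional distributions}

Fix the polynomials of Lemma~\ref{lem:machine}, and let $k=2d$. A \emph{layer} is a real vector $y$ with the following coordinates:
\begin{itemize}
\item a root $w$ and registers $x=(x_0,\dots,x_9)$;
\item variables $u^{ij}_1,\dots,u^{ij}_k$ for each ordered pair $i\ne j$ in $\{0,\dots,9\}$;
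\item variables $z^\mu_1,\dots,z^\mu_d$ for each monomial $\mu=x_{j_1}\cdots x_{j_d}$ occurring in some $\Psi_i$.
\end{itemize}
We abbreviate $u_0^{ij}=w$ and $z_0^\mu=u^{90}_k=u$. For $a=(a_0,\dots,a_9)$, let $R(a)y$ be the vector with entries
\begin{align}
&a_iu^{ij}_{h-1}-a_ju^{ij}_h,&&i\ne j,\quad 1\le h\le k,\label{R1}\\
&a_9u^{09}_k,\label{R2}\\
&a_{j_h}z^\mu_{h-1}-a_9z^\mu_h,&&\mu=x_{j_1}\cdots x_{j_d},\quad1\le h\le d,\label{R3}\\
&a_9\Big(x_i-\sum_{\mu\text{ in }\Psi_i}z_d^\mu\Big),&&0\le i\le9 .\label{R4}
\end{align}
Entries \eqref{R3} and \eqref{R4} make the registers nearly proportional to $\Psi(a)$. Entries \eqref{R1} and \eqref{R2} keep the layer bounded unless $|a_9/a_0|$ is large and all the $a_i$ are large enough for this computation to be accurate.

Take four layers $y^0,\dots,y^3$, indexed modulo $4$, and let $\beta=(y^0,y^2)$ and $\w=(y^1,y^3)$. The target is proportional to $e^{-U}$, where
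\begin{equation}\label{eq:target}
2U=\sum_{l=0}^3\Big[\norm{y^l}^2+\norm{R(x^l)y^{l+1}}^2+(w^{l+1}-x_9^l)^2+(w^lw^{l+1})^2\Big].
\end{equation}
This has the form \eqref{eq:bilinear}, with all coefficients of $r$ in $\{-1,0,1\}$. The third term passes large values from one layer to the next, and the fourth prevents them from being passed backward.

Given one block, the two layers of the other block are independent. Consider a layer $y$ with predecessor $y^-$ and successor $y^+$, and let $a$ be the registers of $y^-$. The conditional density of $y$ is proportional to $\exp(-\frac12y^THy+a_9w+w^+x_9)$, where
\[
y^THy=\norm{y}^2+\norm{R(a)y}^2+\norm{R(x)y^+}^2+\big(1+(w^-)^2+(w^+)^2\big)w^2+x_9^2 .
\]
Let $e_w$ and $e_9$ be the coordinate vectors of $w$ and $x_9$. With $Z$ standard normal, the update is
\begin{equation}\label{eq:update}
y=a_9H^{-1}e_w+w^+H^{-1}e_9+H^{-1/2}Z .
\end{equation}
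Define
\[
M=\max_i|a_i|,\qquad S=M/\min_i|a_i|,\qquad\rho=|a_9/a_0|,\qquad\Theta=MS^{-k},
\]
with $\Theta=0$ if some $a_i=0$. Note that $\Theta\le\min_i|a_i|$. Let $W=(k+1)^2+2$.

\begin{lemma}\label{lem:update}
Suppose $\norm{Z}\le1$ in \eqref{eq:update}. Then $|w|\le W$. If also $|w^+|\le W$, then the following hold with a constant $C_0\ge1$ depending only on the machine.
\begin{enumerate}
\item $\norm{y}\le C_0(1+\Theta)$.
\item If $\Theta\ge1$, then $\norm{y}\le C_0\max(1,\rho)^k$, and $|x_i-u\Psi_i(a)/a_9^d|\le C_0$ for all $i$.
\item Fix $C_1$, and suppose that $\norm{y^+}\le C_1$, $|w^-|\le C_1$, $\rho\ge1$, $S\le C_1\rho$ and $M\le C_1\rho^{2k}$. If $M\rho^{-k}$ is large enough, then $cM\rho^{-k}\le|u|\le CM\rho^{-k}$. The threshold and the constants depend only on $C_1$ and the machine.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $E(y)=(y^THy)^{1/2}$, which bounds every coordinate of $y$ and every entry of $R(a)y$. Let
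\[
\sigma=(e_w^TH^{-1}e_w)^{1/2}=\max\{|w|:E(y)\le1\}.
\]
Then $\sigma\le1$ and $\sigma|w^+|\le1$. For any layer $y$ and $a_i\ne0$, the entries \eqref{R1} telescope:
\begin{equation}\label{eq:tele}
a_i\Big(w-(a_j/a_i)^ku_k^{ij}\Big)=\sum_{h=1}^k(a_j/a_i)^{h-1}\big(a_iu^{ij}_{h-1}-a_ju^{ij}_h\big).
\end{equation}
First choose $|a_i|$ largest and $|a_j|$ smallest. Next, when $a_0\ne0$, choose $(i,j)=(0,9)$, multiply by $a_9/a_0$, and use \eqref{R2}. The two choices give
\begin{equation}\label{eq:sigma}
M\sigma\le k+\Theta,\qquad|a_9|\sigma\le(k+1)\max(1,\rho)^k .
\end{equation}
For the updated layer, \eqref{eq:update} and $H\succeq I$ give
\begin{equation}\label{eq:basic}
E(y)\le|a_9|\sigma+|w^+|+1,\qquad|w-a_9\sigma^2|\le\sigma(|w^+|+1)\le2 .
\end{equation}
If $\Theta\le1$, then $|a_9|\sigma^2\le M\sigma\le k+1$. If $\Theta>1$, then \eqref{eq:sigma} gives $\sigma\le(k+1)S^{-k}$ and $|a_9|\sigma\le(k+1)S^k$. In both cases $|w|\le W$.

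Now let $|w^+|\le W$. By \eqref{eq:sigma} and \eqref{eq:basic}, $E(y)\le C(1+\Theta)$, and $E(y)\le C\max(1,\rho)^k$ when $a_0\ne0$. This gives both bounds on $\norm{y}$. Suppose $\Theta\ge1$. Divide \eqref{R3} and \eqref{R4} by $a_9$ and solve successively, using $|a_j/a_9|\le S$ and $|a_9|\ge M/S$. We obtain
\[
|x_i-u\Psi_i(a)/a_9^d|\le CS^dE(y)/M\le CS^{d-k}\le C .
\]

For part 3, let $y^*$ be the layer with root $1$ that makes \eqref{R1}, \eqref{R3} and \eqref{R4} vanish. Since $M/|a_9|\le S/\rho\le C_1$, all of its coordinates are $O(\rho^k)$. Its entry \eqref{R2} has absolute value $|a_9|\rho^{-k}\le C_1\rho^k$. Hence $E(y^*)\le C\rho^k$, and so $\sigma\ge c\rho^{-k}$. When $M\ge\rho^k$, \eqref{eq:sigma} also gives $\sigma\le(k+1)\rho^{-k}$. By \eqref{eq:basic}, and by \eqref{eq:tele} with $(i,j)=(9,0)$,
\[
|w-a_9\sigma^2|\le C\rho^{-k},\qquad|w-(a_0/a_9)^ku|\le kE(y)/|a_9|\le C\rho^{-k}.
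\]
Thus $|u|=\rho^k|a_9|\sigma^2+O(1)$, and the main term is of exact order $M\rho^{-k}$.
\end{proof}

\subsection{The reduction}

\begin{theorem}[Undecidability]\label{thm:undec}
The two-variable Gibbs sampler for \eqref{eq:target} is uniformly ergodic if and only if the machine is mortal. Consequently, no algorithm decides uniform ergodicity for the models \eqref{eq:bilinear} with coefficients in $\{-1,0,1\}$, although all of them are geometrically ergodic.
\end{theorem}

\begin{proof}
Count time $t$ in block updates, so that one sweep takes two units. For $j\in\{0,2\}$, let \emph{wave} $j$ be the sequence whose value $y^{(t)}$ is layer $j+t$ at time $t$. When $y^{(t+1)}$ is drawn, its predecessor is $y^{(t)}$, and its successor is the value of the other wave at time $t$. Write $a^{(t)}$ for the registers of $y^{(t)}$, and $M_t,S_t,\rho_t,\Theta_t$ for the associated quantities.

For a fixed number $m$ of sweeps, we work on the event that all $4m$ noise vectors have norm at most one. Its probability is positive and does not depend on the initial state. By Lemma~\ref{lem:update}, all roots are bounded by $W$ from time $1$ on. So for $t\ge1$,
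\begin{equation}\label{eq:stay}
\norm{y^{(t+1)}}\le C_0(1+\Theta_t)\le C_0(1+\norm{y^{(t)}}).
\end{equation}

\emph{Suppose the machine is mortal.} Take $N$ from Lemma~\ref{lem:machine}, and take $m$ with $2m-1\ge N+2$. Consider either wave, and suppose that $\norm{y^{(t)}}>B$ for $t=2,\dots,N+2$, where $B\ge C_0(1+2C_0)$. By \eqref{eq:stay},
\[
\min_i|a_i^{(t)}|\ge\Theta_t\ge2C_0,\qquad t=1,\dots,N+1 .
\]
For $t=1,\dots,N$, the error in part 2 of Lemma~\ref{lem:update} is therefore at most half of $|a_i^{(t+1)}|$. Taking ratios cancels $u$, and \eqref{eq:trop} gives
\[
\norm{v(a^{(t+1)})-T(v(a^{(t)}))}\le C,\qquad t=1,\dots,N .
\]
Since $T$ is Lipschitz, $\norm{v(a^{(1+t)})-T^t(v(a^{(1)}))}\le C_N$ for $t\le N$. The constant $C_N$ depends neither on $B$ nor on the initial state. By Lemma~\ref{lem:machine}, $\log\rho_t\le C_N$ for some $t\in\{2,\dots,N+1\}$. Part 2 of Lemma~\ref{lem:update} then gives $\norm{y^{(t+1)}}\le C_0e^{kC_N}$. For large $B$ this is a contradiction.

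Thus each wave has norm at most $B$ at some time in $\{2,\dots,N+2\}$. By \eqref{eq:stay}, it remains bounded up to time $2m$. So $\inf_\theta P^m(\theta,K)>0$ for a compact $K$, and the sampler is uniformly ergodic by Corollary~\ref{cor:equiv}.

\emph{Suppose the machine is not mortal.} Take the orbit $v^t$ from Lemma~\ref{lem:machine}, put $\varphi_t=v_9^t$, and define
\[
n_t=\sum_{s\ge t}\big[(k+d)\varphi_s-\psi_9(v^s)\big].
\]
Since $0\le\psi_9(v^s)\le d\varphi_s$, $k=2d$ and $0<\varphi_{s+1}\le\varphi_s/4$,
\begin{equation}\label{eq:window}
k\varphi_t<n_t\le2k\varphi_t .
\end{equation}
Fix any $m$. Start layer $0$ with registers $\lambda^{n_0-\varphi_0+v_i^0}$, set all other coordinates of $\beta$ to zero, and let $\lambda\to\infty$. The initial roots are zero, so \eqref{eq:stay} also holds at $t=0$. Hence wave $2$ stays bounded up to time $2m$, uniformly in $\lambda$.

Write $\asymp$ for equality up to positive factors independent of $\lambda$. We claim that wave $0$ satisfies
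\[
|a_i^{(t)}|\asymp\lambda^{n_t-\varphi_t+v_i^t},\qquad0\le i\le9,\quad0\le t\le2m .
\]
If this holds at time $t$, then $M_t\asymp\lambda^{n_t}$ and $S_t\asymp\rho_t\asymp\lambda^{\varphi_t}$. By \eqref{eq:window}, parts 2 and 3 of Lemma~\ref{lem:update} apply for large $\lambda$. Together with \eqref{eq:trop}, they show that $a_i^{(t+1)}$ is within $C_0$ of a number of exact order $\lambda^{e}$, where
\[
e=n_t-k\varphi_t+\psi_i(v^t)-d\varphi_t
=n_{t+1}+\psi_i(v^t)-\psi_9(v^t)
=n_{t+1}-\varphi_{t+1}+v_i^{t+1}.
\]
This exponent is positive by \eqref{eq:window}, so the error $C_0$ is negligible. The claim follows by induction.

Hence $\norm{\theta^{(m)}}\to\infty$ as $\lambda\to\infty$ on an event of fixed positive probability. Statement 4 of Corollary~\ref{cor:equiv} therefore fails for every $m$, and the sampler is not uniformly ergodic.

The last assertion follows from Hooper's theorem and Theorem~\ref{thm:geo}.
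\end{proof}

\begin{corollary}[No computable burn-in bound]
There is no computable function of $r$ that bounds
\[
\min\Big\{t:\ \sup_\theta\norm{P^t(\theta,\cdot)-\Pi}_{\TV}\le1/4\Big\}
\]
for all uniformly ergodic models \eqref{eq:bilinear} with coefficients in $\{-1,0,1\}$. The same is true of the least $m$ for which $P^m$ satisfies a uniform drift condition with $V=\norm{\theta}^2$.
\end{corollary}

\begin{proof}
Given either bound, the sampler would be uniformly ergodic exactly when $a_m/b_m$ is bounded for some $m$ not exceeding it. This is decidable by Theorem~\ref{thm:01}, contradicting Theorem~\ref{thm:undec}.
\end{proof}

Hooper's theorem was used in \cite{BBKPT, BBKT} to prove that stability of deterministic piecewise affine systems is undecidable. Gamarnik \cite{Gamarnik} proved undecidability of stability for constrained random walks, and \cite{BBM} gives hardness results for finite chains specified by circuits. In those settings the transition rule can be programmed directly. Here only the target can be chosen, every update is Gaussian, and the marginal chain is reversible, so each term of $U$ acts on both blocks. Lemma~\ref{lem:update} produces a one-way computation under these constraints.

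\section{Summary and future directions}\label{sec:end}

The form of the invariant measure carries different information about the two kinds of ergodicity. For polynomial potentials, a comparison of degree and growth is enough for geometric ergodicity. For conjugate samplers, uniform ergodicity is equivalent to the uniform drift condition of \cite{BK} for some power of the kernel, and so can always be certified from the target. There is no algorithm that certifies its failure in every case, even for two Gaussian blocks.

The results are qualitative, and Theorem~\ref{thm:geo} gives no useful dependence on the dimension. We have not shown that \eqref{eq:descent} is necessary, and a necessary and sufficient condition would have to account for the choice of blocks. The dimension of \eqref{eq:target} grows with the machine, so decidability of uniform ergodicity for \eqref{eq:bilinear} in each fixed dimension remains open. It would also be useful to identify statistical families in which the number of sweeps in Corollary~\ref{cor:equiv} is bounded in advance. For such families, Theorem~\ref{thm:01} is a decision procedure.

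\section*{Statement of AI use}

This manuscript, including its proofs, was produced by an AI system (Claude).

\end{document}
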